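\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Plan}{\mathsf{Plan}}
\newcommand{\Dispatch}{\mathsf{Dispatch}}
\newcommand{\Rer}{R_{\mathrm{erase}}}
\newcommand{\Rfg}{R_{\mathrm{forge}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Online Covering with a Corrupted Sample:\\ Hiding, Forging, and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
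\maketitle

\begin{abstract}
An online algorithm sees a random $p$-sample of its input in advance, after an adversary has corrupted $k$ of the sampled requests. By erasing samples, the adversary can hide a worst-case instance of $k/p$ requests. Can it ever do much more harm than that? We answer this question for the class of all covering problems. Let $R$ be the optimal competitive ratio with a clean $1/2$-sample, and let $W(h)$ be the optimal ratio on $h$ requests with no sample. For every covering problem we give an algorithm with ratio $O\big(R\cdot(1/p+\sqrt{k/p})+W(k/p)\big)$, and for all $k\ge 1/p$ we construct a set system on which this is tight. So for constant $p$, the best attack can exceed hiding by a factor of $\Theta(\sqrt k)$, and no more.

The gap comes entirely from forged requests. Against adaptive erasures, the optimal ratio of every covering problem is $\Theta(R+W(k))$ for constant $p$. In contrast, there is a set system whose ratio is $O(1)$ under $k$ erasures and $\Omega(\sqrt{k/\log k})$ under $k$ insertions.
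\end{abstract}

\section{Introduction}

A small random sample of the input can be enough to defeat a classical online lower bound. In the model of \emph{online algorithms with a sample}, due to Kaplan, Naori, and Raz~\cite{KNR20}, a $p$-fraction of the requests is revealed in advance, and the input then arrives in adversarial order. Argue et al.~\cite{AFGS22} used such samples for Steiner tree, facility location, and load balancing, and Gupta, Kehne, and Levin~\cite{GKL24} used them for set cover.

Hebbar, Kumar, Levin, Naor, and Panigrahi~\cite{HKLNP26} recently allowed an adversary to inspect the sample and modify $k$ of its entries. They observed that the adversary can then \emph{hide} an instance of about $k/p$ requests, by removing those that were sampled. For set cover, covering integer programs, facility location, and Steiner tree, they gave algorithms that match the resulting lower bounds.

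Hiding is a weak use of the adversary's powers. It needs no knowledge of the sample, and it puts no false information into it. One may therefore wonder whether these matching bounds reflect a general principle. At $p=1$ they do: Jabal Ameli, Sanit\`a, and Venzin~\cite{JSV25} show that, in every covering problem, a prediction of the input with $k$ errors is as good as having only $O(k)$ requests. We ask: \textsl{is hiding the best attack on a sample for every covering problem, and if not, how much better can the adversary do?}

\subsection{Our Results}

\paragraph{The model.}
A \emph{covering problem} has a finite set of resources with positive costs and a finite universe $U$ of requests. Each request is \emph{served} by a nonempty family of resource sets, closed under taking supersets. (Resources of cost zero may be treated as already bought.) Any fixed set system, facility location instance, or network design instance with additive costs defines such a problem. For $Y\subseteq U$, let $\OPT(Y)$ be the minimum cost of serving all of $Y$.

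The adversary fixes an input $X\subseteq U$. A \emph{$p$-sample} $S$ contains each request of $X$ independently with probability $p$.\footnote{The sample in~\cite{HKLNP26} has a fixed size. Appendix~\ref{app:models} compares the two conventions.} Having seen $S$, the adversary \emph{erases} up to $k$ of its requests and \emph{forges} (inserts) up to $k$ others, which gives $S'$. It also chooses an order of $X$. It never sees the algorithm's coins. The algorithm knows the problem, $p$, $k$, and $S'$, and it irrevocably buys resources to serve each request of $X$ on arrival. It is $\rho$-competitive if its expected cost is at most $\rho\cdot\OPT(X)$ for every adversary.

Let $R(p,k)$ be the optimal ratio. Let $\Rer(p,k)$ and $\Rfg(p,k)$ be the optimal ratios when the adversary can only erase or only forge. Write $R(p)=R(p,0)$ and $R=R(1/2)$. Finally, let $W(h)$ be the optimal ratio with no sample on inputs of at most $h$ requests. We place no limit on running time, and we assume $p\le1/2$ and $k\ge1$ throughout.

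In this notation, the hiding attack of~\cite{HKLNP26} gives
\begin{equation}\label{eq:hiding}
R(p,k)\ \ge\ \Rer(p,k)\ \ge\ \max\{R(p),\,W(k/p)/2\}.
\end{equation}
Indeed, if $|X|\le k/p$, then $|S|\le k$ with probability at least $1/2$, and the whole sample can be erased.

\paragraph{A square-root law.}
Our first result bounds what any attack can achieve.

\begin{theorem}[Arbitrary Corruptions]\label{thm:upper}
Every covering problem satisfies
\[
R(p,k)=O\Big(R\cdot\big(1/p+\sqrt{k/p}\,\big)+W(k/p)\Big).
\]
\end{theorem}

Our second result shows that the square-root term is necessary, already for set cover.

\begin{theorem}[Forging Beats Hiding]\label{thm:lower}
Let $h=\lceil k/p\rceil$ and $L=\lceil\log_2h\rceil$. For every integer $1\le r\le L$, there is a weighted set system with
\[
R=O(r),\qquad W(k/p)=1,\qquad \Rfg(p,k)=\Omega\big(r\sqrt{h}\cdot\sqrt{r/L}\,\big).
\]
\end{theorem}

With $r=L$, this matches Theorem~\ref{thm:upper} for all $k\ge1/p$. With $r=1$, it gives a problem that has constant ratio with a clean $1/2$-sample, and ratio $\Omega(\sqrt{k/\log k})$ once $k$ requests are forged. There is no conflict with~\cite{HKLNP26}, whose set cover bounds concern the worst set system of a given size.

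Every problem has $R\le R(p)=O(R/p)$, by subsampling and by Lemma~\ref{lem:plan} below. The two theorems therefore answer our question.

\begin{corollary}
For every fixed $p$, the supremum over all covering problems of
$R(p,k)\big/\big(R(p)+W(k/p)\big)$ is $\Theta(\sqrt k)$.
\end{corollary}

\paragraph{When hiding is optimal.}
To beat hiding, the adversary must forge requests, and it must choose them from a large supply after seeing the sample.

\begin{theorem}[Erasures and Small Pools]\label{thm:erase}
Suppose that forged requests must come from a pool of $N$ requests, which may depend on $X$ but not on $S$, and of which the algorithm knows only the size. Then every covering problem has ratio
$O(R/p+W(\kappa/p))$, where $\kappa=k\log_2(2+N/k)$. In particular, for every fixed $p$,
\[
\Rer(p,k)=\Theta\big(R(p)+W(k/p)\big).
\]
\end{theorem}

Cutting the input into batches shows that $W(ch)\le c\,W(h)$ for positive integers $c$ and $h$. So for fixed $p$ the last bound is $\Theta(R+W(k))$, and it is at most $O(R+k)$. For example, set cover with $m$ sets and $n$ elements has $R=O(\log mn)$~\cite{GKL24}, so it tolerates $\log mn$ erasures at a constant factor loss. Taking the pool to be $U$ also shows that a gap of order $\sqrt k$ requires $|U|=2^{\Omega(\sqrt k)}$. Our set system is doubly exponential in size.

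\paragraph{Notation.}
We write $\OPT=\OPT(X)$ and $[n]=\{1,\dots,n\}$. Hidden constants are absolute, except that they may depend on $p$ when $p$ is said to be fixed.

\subsection{Techniques and Overview}

\paragraph{Erasures.}
The analyses in~\cite{HKLNP26} rely on about a $1/k$ fraction of the sample, which is likely to be free of corruptions. Appendix~\ref{app:thin} turns this idea into the black-box bound $R(p,k)=O(R(p/k))$. That suffices when $R(p)$ is logarithmic in $1/p$, but in general it may lose a factor of $k$. In Section~\ref{sec:erase} we keep half of the sample. From this half we compute a \emph{plan}, which is a set of resources that leaves the other half cheap to serve. Erasures increase the probability of any particular half by a factor of only $2^{O(k)}$. An exponential moment bound absorbs this factor at the price of $O(k/p)$ exceptional requests, which we pass to a worst-case algorithm.

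\paragraph{Arbitrary corruptions.}
In Section~\ref{sec:general} we consider all plans built from a $q$-fraction of the sample. An $e^{-O(qk)}$ fraction of them use no forged request, and such a plan typically leaves a remaining cost of $O(R/(pq))\cdot\OPT$. We use the online requests to find such a plan, treating plans as experts. This takes $O(qk)$ switches, each costing $O(R)\cdot\OPT$. Balancing $qk$ against $1/(pq)$ gives $\sqrt{k/p}$.

\paragraph{The lower bound.}
In Section~\ref{sec:lower}, requests carry information about one another, and a useful set can be named only by trusting many sampled requests. Each forged request is truthful about the input up to a random time and useless afterwards. Every purchase therefore expires soon, however much the algorithm has learned. The main difficulty is to keep the clean ratio small. Each set that we add to help the algorithm creates new inputs of small optimum, and these must be easy too. We use a family of sets that is closed under the operation by which the clean algorithm learns them.

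\subsection{Related Work}

\textbf{Online Algorithms with Samples and Predictions.}
The closest work is~\cite{HKLNP26}, which introduced the model and the hiding attack. Lemma~\ref{lem:plan} adapts the backup-cost argument of~\cite{GKL24} from random-order algorithms to algorithms with a sample. For a prediction of the whole input, Azar, Panigrahi, and Touitou~\cite{APT22} gave a framework for graph problems, and~\cite{JSV25} treats all covering problems. Theorem~\ref{thm:lower} shows that the general theorem of~\cite{JSV25} does not extend from $p=1$ to $p=1/2$.

\textbf{Adaptive Statistical Adversaries.}
Subsampling as a defense against malicious data goes back at least to Kearns and Li~\cite{KL93}. Blanc and Valiant~\cite{BV24} show that it reduces adaptive corruption to oblivious corruption, with an overhead polynomial in the sample size and the logarithm of the domain size. Adaptive insertions can be strictly stronger than oblivious ones in distribution learning~\cite{LBK25}, and can break optimal classifiers even when correctly labeled~\cite{LPS26}. Those learners output a single hypothesis. An online algorithm goes on to see genuine requests and can revise its choice, which is the source of our square root.

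\textbf{Tools.}
We switch between plans with the shrinking dartboard rule of Geulen, V\"ocking, and Winkler~\cite{GVW10}; see also Blum and Burch~\cite{BB00}. The change of measure in Lemma~\ref{lem:holdout} is in the spirit of max-information bounds~\cite{DFHPRR15}. Our set system labels requests as in replicated secret sharing~\cite{ISN87}. Its clean algorithm combines sample compression~\cite{LW86} with the sequential exposure of a sample used by Karger, Klein, and Tarjan~\cite{KKT95}.

\section{Robust Algorithms for Covering Problems}

Fix a covering problem. Since it is finite, the ratios $R$ and $W(h)$ are attained. In this section we may assume that the adversary is deterministic, so $S'$ and the arrival order $x_1,x_2,\dots$ are functions of $S$.

For a set $F$ of resources, the \emph{backup cost} $b(x\mid F)$ is the minimum cost of extending $F$ to serve $x$. It can only decrease as $F$ grows. Our algorithms use two subroutines.

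\begin{lemma}[Plans]\label{lem:plan}
There is a randomized map $\Plan$ from sets of requests to sets of resources such that:
\begin{enumerate}[(i),nosep]
\item $\Plan(T)$ serves $T$, and $\E[\cost(\Plan(T))]\le R\cdot\OPT(T)$;
\item if $T$ is a $q$-sample of a fixed set $Y$, then $\E\big[\sum_{y\in Y}b(y\mid\Plan(T))\big]\le(2R/q)\cdot\OPT(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be $R$-competitive with a clean $1/2$-sample. Draw a $1/2$-sample $T_1$ of $T$ and give it to $A$. Then feed $A$ the requests of $T_1$ in a fixed order, followed by $T\setminus T_1$ in random order. Let $\Plan(T)$ be all that $A$ buys. Part (i) is the guarantee of $A$ on the input $T$.

For (ii), condition on $T_1$ and the coins of $A$. Each $y\in Y\setminus T_1$ lies in $T$ independently with probability $\theta=q/(2-q)$. We may thus give these requests independent uniform times in $[0,1]$, and feed those with time at most $\theta$ in order of time. Fix $y$ and the times of all other requests, and let $F$ be the final solution when $y$ is absent. With probability $1-\theta$, the request $y$ is absent and contributes $b(y\mid F)$ to the sum. With probability $\theta$, it contributes nothing. In that case it arrives while $A$ owns a subset of $F$, so $A$ pays at least $b(y\mid F)$ at that step. The expected sum is therefore at most $(1-\theta)/\theta\le2/q$ times the expected cost of $A$.
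\end{proof}

\begin{lemma}[Dispatching]\label{lem:dispatch}
Let $h$ be a positive integer, and put $\lambda_t=W(h)\cdot\OPT(\{x_1,\dots,x_t\})/h$. Suppose that each $x_t$ arrives with an offer to serve it at price $b_t$. There is an online algorithm $\Dispatch_h$ whose expected cost, on any fixed sequence of requests and prices, is at most
\[
2\sum_t\min\{b_t,\lambda_t\}+4W(h)\cdot\OPT.
\]
\end{lemma}

\begin{proof}
If $\lambda_t=0$, then $x_t$ needs no resources. If $b_t\le\lambda_t$, accept the offer. Otherwise place $x_t$ in epoch $e=\lfloor\log_2\OPT(\{x_1,\dots,x_t\})\rfloor$. Cut each epoch into batches of $h$ requests, and serve each batch with a fresh copy of a $W(h)$-competitive algorithm. A batch in epoch $e$ has expected cost at most $2^{e+1}W(h)$. For a full batch, this is at most twice the sum of its values $\lambda_t$. Each epoch has at most one incomplete batch, and these cost at most $4W(h)\cdot\OPT$ in total.
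\end{proof}

Both algorithms begin by \emph{trimming} the sample. Among all $Y\subseteq S'$ with $|S'\setminus Y|\le k$, they choose one of minimum $\OPT(Y)$, breaking ties by a fixed rule. Since $S\cap S'$ is a candidate,
\begin{equation}\label{eq:trim}
\OPT(Y)\le\OPT,\qquad |S\setminus Y|\le2k,\qquad |Y\setminus S|\le k.
\end{equation}
The next lemma says when a plan built from $Y$ is good for all of $X$. We prove it in Section~\ref{sec:holdout}.

\begin{lemma}[Holdout]\label{lem:holdout}
Let $\cJ$ be a family of request sets that is closed under subsets and fixed before $S$ is drawn. Let $Y$ be any function of $S$ with $\OPT(Y)\le\OPT$, $|S\setminus Y|\le2k$, and $Y\setminus S\in\cJ$. Let $T$ be a $q$-sample of $Y$, where $q\le1/2$. Then for every fixed $\lambda>0$,
\[
\E\Big[\sum_{x\in X}\min\{b(x\mid\Plan(T)),\lambda\}\Big]\le\frac{8R}{pq}\cdot\OPT+\frac{4\lambda}{p}\big(4k+\ln|\cJ|\big).
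\]
\end{lemma}

If $\OPT=0$, the algorithms below buy nothing, so we assume $\OPT>0$.

\subsection{Erasures and Small Pools}\label{sec:erase}

Let $h=\lfloor\kappa/p\rfloor$. The algorithm has two phases.
\begin{enumerate}[nosep]
\item Offline, trim $S'$ to $Y$, draw a $1/2$-sample $T$ of $Y$, and buy $F=\Plan(T)$.
\item Online, run $\Dispatch_h$ with prices $b_t=b(x_t\mid F)$.
\end{enumerate}

\subsubsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:erase}]
The plan has expected cost at most $R\cdot\OPT$. Let $\cJ$ consist of the subsets of the pool of size at most $k$, so that $\ln|\cJ|=O(\kappa)$. Put $\lambda=W(h)\cdot\OPT/h$, which bounds every $\lambda_t$. By Lemmas~\ref{lem:dispatch} and~\ref{lem:holdout}, the online phase has expected cost
\[
O\Big(\frac Rp\cdot\OPT+\frac{\kappa\lambda}{p}+W(h)\cdot\OPT\Big)=O\big(R/p+W(h)\big)\cdot\OPT.
\]
The last claim of the theorem follows from the case $N=0$, together with $R\le R(p)$ and~\eqref{eq:hiding}.
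\end{proof}

\subsection{Arbitrary Corruptions}\label{sec:general}

Let $h=\lfloor k/p\rfloor$ and $q=\min\{1/2,\,1/\sqrt{kp}\}$, and let $\lambda_t$ be as in Lemma~\ref{lem:dispatch}.
\begin{enumerate}
\item Offline, trim $S'$ to $Y$ and put $\Gamma=4R\cdot\OPT(Y)$. Let $\mu$ be the law of $\Plan(T)$ when $T$ is a $q$-sample of $Y$. The \emph{experts} are the resource sets $F$ with $\cost(F)\le\Gamma$, and their initial weights are $\omega_0(F)=\mu(F)$. Draw an expert $F_0$ with probability proportional to $\omega_0$ and buy it.
\item Online, when $x_t$ arrives:
\begin{enumerate}[nosep]
\item Set $\ell_t(F)=\min\{b(x_t\mid F),\lambda_t\}$ and $\omega_t(F)=\omega_{t-1}(F)\,e^{-\ell_t(F)/\Gamma}$ for every expert $F$.
\item With probability $e^{-\ell_t(F_{t-1})/\Gamma}$, keep $F_t=F_{t-1}$. Otherwise draw $F_t$ with probability proportional to $\omega_t$ and buy it.
\item Pass $x_t$ to $\Dispatch_h$ with price $b_t=b(x_t\mid F_t)$.
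\end{enumerate}
\end{enumerate}
If $\Gamma=0$, then $\mu$ is concentrated on the empty set, and we take $F_t=\emptyset$ throughout.

\subsubsection{Analysis}

Put $\lambda=W(h)\cdot\OPT/h$, and define the \emph{loss} of $F$ to be $\sum_{x\in X}\min\{b(x\mid F),\lambda\}$. Given $S$, let $\nu$ be the law of $\Plan(T)$ when $T$ is a $q$-sample of $Y\cap S$, and let $\Lambda(S)$ be the expected loss under $\nu$. The algorithm does not know $\nu$, but it competes with it.

\begin{lemma}\label{lem:experts}
Given $S$, the expected cost of the algorithm is $O\big((1+qk)\Gamma+\Lambda(S)+W(h)\cdot\OPT\big)$.
\end{lemma}

\begin{proof}
If $\Gamma=0$, then $\Lambda(S)$ is the loss of $\emptyset$, and the claim follows from Lemma~\ref{lem:dispatch}. Otherwise let $Z_t=\sum_F\omega_t(F)$, and note that $3/4\le Z_0\le1$. By induction, $F_t$ has law $\omega_t/Z_t$. Indeed, step 2(b) keeps a given $F$ with probability $\omega_t(F)/Z_{t-1}$, and it draws a new expert from $\omega_t/Z_t$ with total probability $1-Z_t/Z_{t-1}$.

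The probability of a purchase in step 2(b) is thus at most $\ln(Z_{t-1}/Z_t)$. By Jensen's inequality,
\[
\E[\ell_t(F_t)]\le\Gamma\ln\E\big[e^{\ell_t(F_t)/\Gamma}\big]=\Gamma\ln(Z_{t-1}/Z_t).
\]
The prices do not depend on the coins of $\Dispatch_h$, so Lemma~\ref{lem:dispatch} applies. Summing over $t$, the expected cost is at most
\begin{equation}\label{eq:potential}
\Gamma+3\Gamma\ln(1/Z_{|X|})+4W(h)\cdot\OPT.
\end{equation}

A $q$-sample of $Y$ avoids $Y\setminus S$ with probability at least $(1-q)^k\ge e^{-2qk}$. Hence $\mu\ge e^{-2qk}\nu$ pointwise. By Lemma~\ref{lem:plan}(i) and two applications of Markov's inequality, the sets with cost at most $\Gamma$ and loss at most $4\Lambda(S)$ have $\nu$-measure at least $1/2$. Therefore
\[
Z_{|X|}\ge\tfrac12\,e^{-2qk}\,e^{-4\Lambda(S)/\Gamma}.
\]
Substituting this into~\eqref{eq:potential} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
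Apply Lemma~\ref{lem:holdout} to the set $Y\cap S$, with $\cJ=\{\emptyset\}$. Since $h\ge k/(2p)$, it gives
\[
\E[\Lambda(S)]\le\Big(\frac{8R}{pq}+32W(h)\Big)\cdot\OPT.
\]
Also $\Gamma\le4R\cdot\OPT$ by~\eqref{eq:trim}. By Lemma~\ref{lem:experts}, the ratio is $O\big(R\cdot(1+qk+1/(pq))+W(h)\big)$. Finally, $qk\le\sqrt{k/p}$ and $1/(pq)=\max\{2/p,\sqrt{k/p}\}$.
\end{proof}

\subsection{Holdout Lemma}\label{sec:holdout}

\begin{proof}[Proof of Lemma~\ref{lem:holdout}]
Draw the coins of $\Plan$ once, independently of everything else. For a set $V$ of requests, define
\[
a_V(x)=\min\{1,\,b(x\mid\Plan(V))/\lambda\},\qquad \Phi(V)=\frac p4\sum_{x\in X}a_V(x)-\sum_{x\in S}a_V(x).
\]

We first consider an experiment with no adversary. Fix $J\in\cJ$, let $T_0$ be a $q$-sample of $S$, and put $V=T_0\cup J$. Condition on $T_0$ and the coins of $\Plan$. Then $a_V$ is fixed and vanishes on $T_0$. Each $x\in X\setminus T_0$ lies in $S$ independently, with probability $p(1-q)/(1-pq)\ge p/2$. Since $1-e^{-a}\ge a/2$ for $a\in[0,1]$,
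\[
\E\big[e^{-a_V(x)\mathbf 1[x\in S]}\big]\le1-pa_V(x)/4\le e^{-pa_V(x)/4}.
\]
Multiplying over $x$ gives $\E[e^{\Phi(T_0\cup J)}]\le1$.

In the real experiment, given $S$, the set $T\cap S$ has the law of $T_0$ conditioned on avoiding $S\setminus Y$. That event has probability at least $(1-q)^{2k}\ge4^{-k}$. Moreover $T\setminus S\in\cJ$. Therefore
\[
\E\big[e^{\Phi(T)}\big]\le\sum_{J\in\cJ}\E\big[e^{\Phi((T\cap S)\cup J)}\big]\le4^k\sum_{J\in\cJ}\E\big[e^{\Phi(T_0\cup J)}\big]\le4^k|\cJ|.
\]
By Jensen's inequality, $\E[\Phi(T)]\le2k+\ln|\cJ|$. On the other hand, Lemma~\ref{lem:plan}(ii), applied for each value of $S$, gives
\[
\E\Big[\sum_{x\in S}a_T(x)\Big]\le2k+\E\Big[\sum_{x\in Y}a_T(x)\Big]\le2k+\frac{2R\cdot\OPT}{q\lambda}.
\]
Add the last two bounds and multiply by $4\lambda/p$.
\end{proof}

\section{A Lower Bound for Set Cover}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Given $h$, $L$, and $r$ as in its statement, define
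\[
M=rLh,\qquad n=\big\lceil M\sqrt{hr/L}\,\big\rceil,\qquad \sigma_t=\big\lceil r^2h/\sqrt t\,\big\rceil\quad(t\ge1).
\]
Since $r\le L\le h$, we have $h\le M\le n$, $\ln n=O(L)$, and $\sigma_t\le\sigma_1=rM/L\le M$.

\paragraph{Requests.}
A \emph{labeling} $w$ assigns a label $w(\alpha)\in[n]$ to every nonempty $\alpha\subseteq[n]$. A request is a pair $(i,u)$, where $i\in[n]$ is its \emph{position} and $u$ assigns a label to every $\alpha$ containing $i$. Let $x_i(w)$ be the request at position $i$ that takes its labels from $w$.

\paragraph{Cells.}
Let $\bT=(T_1,\dots,T_j)$ be a tuple of nonempty subsets of $[n]$, called \emph{anchor sets}, where $j\ge0$. The \emph{cell} $C(w,\bT)$ consists of the requests $(i,u)$ such that
\begin{enumerate}[(a),nosep]
\item $i$ is smaller than every element of $T_1\cup\dots\cup T_j$, and
\item $u(\alpha)=w(\alpha)$ for every $\alpha\ni i$ that meets each of $T_1,\dots,T_j$.
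\end{enumerate}
When $j=0$, the cell is $\{x_1(w),\dots,x_n(w)\}$, and we call it a \emph{world}. Replacing an anchor set by a nonempty subset can only enlarge a cell.

\paragraph{Sets.}
The set system has three kinds of sets, all of integer cost.
\begin{itemize}[nosep]
\item For each $i$, the \emph{position set} of all requests at position $i$ costs $1$.
\item Each world costs $M/r=Lh$.
\item For $1\le t\le3n$, each \emph{bundle of order $t$} costs $tM$. Such a bundle is a union of cells whose anchor sets all have size $\sigma_t$, and in which the number of cells plus the total number of anchor sets is at most $t$.
\end{itemize}
Worlds and bundles cost at least $h$. On at most $h$ requests it is therefore optimal to buy position sets as needed, so $W(k/p)=1$.

The next lemma is the closure property that we need. A few members of a cell determine a cell that contains all of its members at lower positions.

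\begin{lemma}[Closure]\label{lem:closure}
Let $G\subseteq C(w,\bT)$ be a nonempty list of requests, and let $T$ be the set of their positions. For each $\alpha$ meeting $T$, let $w_G(\alpha)$ be the label of $\alpha$ in the first request of $G$ whose position lies in $\alpha$. For all other $\alpha$, let $w_G(\alpha)=1$. Then $C(w_G,(\bT,T))$ contains every request of $C(w,\bT)$ whose position is smaller than $\min T$.
\end{lemma}

\begin{proof}
Let $(i,u)$ be such a request. Condition (a) is immediate. Suppose $\alpha\ni i$ meets $T$ and every set of $\bT$. Apply condition (b) for $C(w,\bT)$ to $(i,u)$, and also to the request of $G$ that defines $w_G(\alpha)$. This gives $u(\alpha)=w(\alpha)=w_G(\alpha)$.
\end{proof}

\subsection{Clean Samples}

Let $S$ be a clean $1/2$-sample of an arbitrary input $X$, and note that $\OPT\le n$. The algorithm looks for a short description of a cover of $S$.

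For an integer $0\le B\le n$, put $t=\lfloor3rB/M\rfloor$. A \emph{$B$-script} consists of:
\begin{itemize}[nosep]
\item tuples $\bT^1,\dots,\bT^g$, where $g\le rB/M$, containing at most $B/M$ anchor sets in total, each of size $\sigma_t$;
\item a word over $\{0,1,\dots,g\}$ with at most $B$ zeros and at most $\sigma_t$ copies of each other letter.
\end{itemize}
If $t=0$, then $g=0$ and $\sigma_t$ is not needed. The word has length at most $2rB$.

To \emph{run} a script on $S$, start with no cells and with empty lists $G_1,\dots,G_g$. Scan the positions from $n$ down to $1$. Whenever some request of $S$ at the current position lies in none of the cells created so far, take the first such request $y$ in a fixed order, and do the following once.
\begin{enumerate}[nosep]
\item Read the next letter $l$. If the word is exhausted, the script \emph{fails}, and the scan continues with $l=0$.
\item If $l\ne0$, append $y$ to $G_l$. If $G_l$ now has $\sigma_t$ requests, with set of positions $T$, create the cell $C(w_{G_l},(\bT^l,T))$.
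\end{enumerate}
The \emph{output} is the union of the cells created. Its cells and anchor sets number at most $2g+B/M\le3rB/M$. Hence, if any cell is created, the output is a bundle of order $t$ and costs at most $3rB$.

The algorithm has two phases.
\begin{enumerate}[nosep]
\item Offline, find the least $B$ for which some $B$-script does not fail on $S$. Buy the output of such a script, if it is nonempty.
\item Online, serve each uncovered request by its position set.
\end{enumerate}

\subsubsection{Analysis}

\begin{lemma}\label{lem:exists}
For $B=\OPT$ and every $S\subseteq X$, some $B$-script does not fail on $S$.
\end{lemma}

\begin{proof}
Suppose that an optimal cover uses $t_0$ worlds, bundles of total order $t_1$, and the position sets of $P\subseteq[n]$. Then $|P|\le B$, $t_0+t_1\le rB/M$, and $t_1\le B/M$. In particular $t_1\le t$, so all its anchor sets have size at least $\sigma_t$. Shrink them to size exactly $\sigma_t$. We obtain cells $C_l=C(w^l,\bT^l)$ for $l=1,\dots,g$ that cover all requests of $X$ at positions outside $P$. Their tuples are valid for a $B$-script.

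We choose the letters during the scan. If $y$ has its position in $P$, choose $0$. Otherwise choose an $l$ with $y\in C_l$. Then $G_l\subseteq C_l$ at all times. When $l$ is chosen, $G_l$ has fewer than $\sigma_t$ requests, since otherwise $y$ would already be covered, by Lemma~\ref{lem:closure}. The resulting word is therefore valid.
\end{proof}

\begin{lemma}\label{lem:count}
There are $e^{O(rB+1)}$ $B$-scripts.
\end{lemma}

\begin{proof}
The lengths of the tuples are described by a binary string of length at most $t\le3rB$. The anchor sets can be chosen in at most $n^{\sigma_1B/M}=\exp(rB\ln n/L)=e^{O(rB)}$ ways. The length of the word and the places of its zeros can be chosen in at most $2^{2rB+1}$ ways. For $t\ge1$, the other letters can be chosen in at most $t^{t\sigma_t}$ ways. Since
\[
\sigma_t\ln t\le M\cdot\frac{\ln t}{\sqrt t}+\ln(3n)=O(M),
\]
this last number is $e^{O(tM)}=e^{O(rB)}$.
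\end{proof}

\begin{lemma}\label{lem:clean}
The algorithm is $O(r)$-competitive, and so $R=O(r)$.
\end{lemma}

\begin{proof}
If $X=\emptyset$, the algorithm buys nothing, so assume $\OPT\ge1$. Fix a script. Let $N_X$ be the number of positions at which its output leaves a request of $X$ uncovered, and define $N_S$ in the same way for $S$.

A cell created at position $i$ contains only requests at lower positions. This has two consequences. First, the scan asks for exactly $N_S$ letters. Second, the uncovered requests at position $i$ are determined by the part of $S$ at higher positions. Conditioned on that part, a position that counts towards $N_X$ also counts towards $N_S$ with probability at least $1/2$. Since $e^{1/4}(1+e^{-1})/2<1$, exposing the positions one at a time gives
\[
\E\big[e^{N_X/4-N_S}\big]\le1.
\]

By Lemmas~\ref{lem:exists} and~\ref{lem:count}, the chosen script has $B\le\OPT$, and there are only $e^{O(r\cdot\OPT)}$ such scripts. Sum the last inequality over all of them and apply Jensen's inequality. For the chosen script, this gives $\E[N_X/4-N_S]\le O(r\cdot\OPT)$. That script does not fail, so $N_S\le2r\cdot\OPT$. The algorithm pays at most $3r\cdot\OPT+N_X$, which has expectation $O(r\cdot\OPT)$.
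\end{proof}

\subsection{Forged Samples}

Define
\[
\eps=\frac{k}{10pn^2},\qquad \phi=1-(1-\eps)^n,\qquad p_0=\frac{p}{1-\phi+p\phi}.
\]
Since $n\ge k/p$, we have $\phi\le\eps n\le1/10$ and $p_0\le10p/9$. Since $n^2\le4M^2hr/L$ and $k/p\ge h/2$, we also have $\eps\ge1/(80M\sigma_1)$. The input and the sample are generated together.
\begin{enumerate}
\item Draw an independent \emph{expiry time} $\tau_a$ for each position $a$. With probability $1-p_0$, set $\tau_a=0$. Otherwise let $\tau_a$ be geometric on $\{1,2,\dots\}$ with parameter $\eps$. Call $a$ \emph{unseen} if $\tau_a=0$, \emph{forged} if $1\le\tau_a\le n$, and \emph{honest} if $\tau_a>n$.
\item Draw independent uniform labelings $v$ and $z$. Set $w(\alpha)=z(\alpha)$ if $\tau_a\le\min\alpha$ for all $a\in\alpha$, and set $w(\alpha)=v(\alpha)$ otherwise.
\item Put
\begin{gather*}
X=\{x_a(w):a\text{ unseen or honest}\},\qquad S=\{x_a(w):a\text{ honest}\},\\
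S'=\{x_a(v):a\text{ forged or honest}\}.
\end{gather*}
The unseen requests arrive first, in increasing order of position, and then $S$ arrives.
\end{enumerate}
The input lies in one world, so $\OPT\le M/r$.

\subsubsection{Analysis}

\begin{lemma}\label{lem:legal}
Conditioned on $X$, the set $S$ is a $p$-sample of $X$. Moreover $S\subseteq S'$, and $|S'\setminus S|\le k$ with probability at least $8/9$.
\end{lemma}

\begin{proof}
The labeling $w$ is uniform for every value of $\tau$, so it is independent of $\tau$. Condition on $w$ and on the set of forged positions, which together determine $X$. Each other position is honest independently, with probability $p_0(1-\phi)/(1-p_0\phi)=p$.

If $a$ is honest, then $w(\alpha)=v(\alpha)$ for every $\alpha\ni a$, so $x_a(w)=x_a(v)$. Finally, the expected number of forged positions is $np_0\phi\le(10/9)p\eps n^2=k/9$, and Markov's inequality applies.
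\end{proof}

Fix an algorithm. For $0\le s\le n$, let the \emph{history} $\cH_s$ consist of its coins, the labeling $v$, the values $\min\{\tau_a,s+1\}$ for all $a$, and the labels $z(\alpha)$ with $\min\alpha\le s$. The history determines $S'$, the set of unseen positions, and all unseen requests at positions up to $s$. It therefore determines the purchases made offline or in response to those requests.

\begin{lemma}[Purchases Expire]\label{lem:expire}
Let $F$ be a set of the system that is determined by $\cH_s$. Conditioned on $\cH_s$, the expected number of unseen positions $i\ge s$ with $x_i(w)\in F$ is at most $162\cdot\cost(F)$.
\end{lemma}

\begin{proof}
Condition on $\cH_s$. Consider an unseen position $i=s+d$ with $d\ge1$, and a cell $C(w',(T_1,\dots,T_j))$ of $F$. We may assume that all its anchors exceed $i$, since otherwise it cannot contain $x_i(w)$.

Say that an anchor set \emph{survives} if $\tau_a>i$ for all of its elements $a$. The expiry times are conditionally independent, and the geometric law is memoryless. So an anchor set of size $\sigma$ survives with probability at most $(1-\eps)^{\sigma d}\le e^{-\eps\sigma d}$.

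Now condition also on $\tau$, and suppose that none of $T_1,\dots,T_j$ survives. Choose $a_l\in T_l$ with $\tau_{a_l}\le i$, and put $\alpha=\{i,a_1,\dots,a_j\}$. Then $\min\alpha=i>s$, so $w(\alpha)=z(\alpha)$, and this label is still uniform. Membership of $x_i(w)$ in the cell requires $w(\alpha)=w'(\alpha)$, which has probability $1/n$.

It follows that the expectation in the lemma is at most $2$ for a world. It is at most $1$ for a position set. A bundle of order $t$ has at most $t$ cells and at most $t$ anchor sets, so for a bundle the expectation is at most
\[
1+\sum_{d=1}^{n}\Big(\min\{1,\,te^{-\eps\sigma_td}\}+\frac tn\Big)
\le1+t+\frac{1+\ln t}{\eps\sigma_t}
\le1+t+80M\sqrt t\,(1+\ln t)\le162\,tM.
\]
Here we bounded the sum by an integral, and used $\sigma_t\ge\sigma_1/\sqrt t$ and $1+\ln t\le2\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have shown that $W(k/p)=1$ and $R=O(r)$. Suppose that the algorithm is $\rho$-competitive against $k$ forgeries, and let $\mathcal E$ be the event $|S'\setminus S|\le k$. Given $X$ and $S$, an adversary can draw $S'$ from its conditional law and use it whenever $\mathcal E$ holds. By Lemma~\ref{lem:legal}, the cost of the algorithm therefore satisfies $\E[\cost\cdot\mathbf 1_{\mathcal E}]\le\rho M/r$.

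Halt the algorithm just before its spending would exceed $9\rho M/r$. By Markov's inequality, with probability at least $7/9$ the event $\mathcal E$ holds and the algorithm is never halted. The expected number of unseen positions is $(1-p_0)n\ge4n/9$. Hence the halted algorithm serves at least $2n/9$ unseen requests in expectation.

Each of these requests lies in a set bought no later than its arrival. Apply Lemma~\ref{lem:expire} to every such purchase, with $s=0$ for offline purchases and with $s$ the current position otherwise. This gives
\[
\frac{2n}{9}\le162\cdot\frac{9\rho M}{r},
\]
and so $\rho=\Omega(rn/M)=\Omega\big(r\sqrt{hr/L}\,\big)$.
\end{proof}

\section{Closing Remarks}

For a constant sampling rate, we have determined the effect of erasures on every covering problem, and the largest possible effect of forgeries. Erasures can do no more than hide requests. Forgeries can be worse by a factor of $\Theta(\sqrt k)$.

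Three questions remain. First, for problems with $R=O(1)$, our bounds differ by a factor of $\sqrt{\log k}$. Second, we do not know whether $\Rer(p,k)=O(R(p)+W(k/p))$ holds with a constant independent of $p$. Third, the algorithms of Theorems~\ref{thm:upper} and~\ref{thm:erase} know $k$ and solve offline problems exactly, and the first maintains exponentially many experts. It would be useful to obtain the same guarantees efficiently and without knowing $k$.

\appendix

\section{Robustness by Thinning the Sample}\label{app:thin}

The following is a black-box form of the idea, used in~\cite{HKLNP26}, of relying on a $1/k$ fraction of the sample.

\begin{proposition}
Every covering problem satisfies $R(p,k)=O(R(p/k))$ for $k\ge2$.
\end{proposition}

\begin{proof}
Let $A$ be $\rho$-competitive with a clean $(p/k)$-sample. A \emph{trial} runs $A$ with a fresh $(1/k)$-sample of $S'$. Condition on $S$, which fixes $S'$ and the arrival order. Let $\psi(S)$ be the expected cost of $A$ on this order when it is given a $(1/k)$-sample of $S$. Then $\E[\psi(S)]\le\rho\cdot\OPT$. The two subsamples can be coupled to agree with probability at least $(1-1/k)^{2k}\ge1/16$. By Markov's inequality, a trial costs at most $32\psi(S)$ with probability at least $1/32$.

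Wait for the first request $x$ with $\OPT(\{x\})>0$, and put $B_j=(65/64)^j\,\OPT(\{x\})$. Simulate independent trials $j=0,1,\dots$, and at each step copy the purchases of the first trial $j$ that has so far spent at most $B_j$. Let $j_0$ be the least index with $B_{j_0}\ge32\psi(S)$. The trials up to $j_0$ cost $O(B_{j_0})=O(\psi(S)+\OPT)$ in total. Trial $j_0+i$ is reached with probability at most $(31/32)^i$. Since $(31/32)(65/64)<1$, the later trials also cost $O(B_{j_0})$ in expectation.
\end{proof}

\section{Samples of Fixed Size}\label{app:models}

In~\cite{HKLNP26}, the sample is a uniform subset of $pn$ of the $n$ input requests, and the adversary replaces $k$ of its entries. An algorithm for our model works in that model at the loss of a factor $2$. Draw $m\sim\mathrm{Bin}(n,p)$ conditioned on $m\le pn$, an event of probability at least $1/2$, and keep $m$ random entries of the corrupted sample. The result is a $p$-sample conditioned on that event, with at most $k$ entries replaced.

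Lower bounds also transfer, once the input may contain copies of a request that is free to serve. Pad every input with such copies to a common size $n$. As $n\to\infty$, the non-free part of a uniform sample of size $pn$ converges in total variation to a $p$-sample. An erasure is then a replacement by a free request, and a forgery is a replacement of one. Our lower bound charges only for unsampled requests, so it holds whether or not the sampled requests arrive online.

\end{document}
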